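# The Optimal Trade-off Between Expected and Worst-Case Regret in Reductions from Ranking to Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a pairwise classifier with regret $r$, ordering by the number of wins has AUC regret at most $2r$, for all label distributions at once. QuickSort has regret $r$, but only in expectation. We show that one reduction can nearly match both guarantees, and we determine exactly how nearly.

Our reduction can have expected regret exactly $r$ while its regret is at most $\frac{5+\sqrt{17}}4\,r+o(1)\approx2.281\,r$ for all label distributions at once, with high probability. Alternatively, it can keep the uniform bound $2r+o(1)$ and have expected regret at most $(8-4\sqrt3)\,r\approx1.072\,r$. Here $o(1)$ vanishes as the test set grows. We find the whole curve between these two points and prove that no algorithm improves on it.

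## 1 Introduction

**Problems.** A bipartite ranker receives $n$ instances with hidden binary labels and tries to put class 0 first. Its loss, one minus the area under the ROC curve (AUC), is the fraction of differently labeled pairs that it misorders. A reduction to classification trains a classifier to compare two instances, and then turns the possibly cyclic comparisons into an ordering.

The main theorem of *Robust Reductions from Ranking to Classification* [RR, BBB+08] states that DEGREE, which sorts by the number of wins, at most doubles the classifier's regret. Ailon and Mohri [AM08] lowered the factor to 1 in expectation by using QuickSort. They also showed that deterministic algorithms cannot beat 2.

**The Question.** These guarantees are of different kinds. DEGREE returns one ordering that is good for every label distribution. This matters when a list serves many audiences, or when the labels react to the list. QuickSort is good on average over its coins, for a distribution fixed beforehand. A reduction thus has an *expected factor* $\alpha$ and a *worst-case factor* $\beta$. Which pairs $(\alpha,\beta)$ are possible?

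**Complications.** Neither known algorithm does well on both counts.

1. Random tie-breaking does not help DEGREE. On a nearly regular tournament its expected factor still tends to 2 [RR].

2. QuickSort has no finite worst-case factor, even if a vanishing failure probability is allowed. Take balanced labels and a set $P$ of $pn$ instances of class 0. Let these lose to all of class 1 and beat the rest of class 0, and let all other mixed pairs be correct. The classifier has loss $2p$. With probability $p$ the first pivot lies in $P$, and then the ordering has loss at least $1-2p$. The same example defeats any algorithm that runs QuickSort with a fixed positive probability.

**Our Approach.** We give each instance an independent random key, drawn from a law determined by the numbers of wins, and sort the keys. The laws are chosen to average to the uniform law, which makes expected positions exactly computable. Their design reduces to a planar problem about two groups of instances, which we solve optimally. Put

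$$
\alpha(\beta)=\frac{4\beta}{3\beta-2+\sqrt{9\beta^2-16\beta+8}},\qquad \beta^*=\frac{5+\sqrt{17}}4 .
$$

We prove that, up to additive terms vanishing with $n$, a pair $(\alpha,\beta)$ is achievable **if and only if** $\beta\ge2$ and $\alpha\ge\max\{1,\alpha(\beta)\}$.

| Reduction | Expected regret | Regret for all distributions at once |
|---|---|---|
| DEGREE [RR, BBB+08] | $2r$ | $2r$ |
| QuickSort [AM08] | $r$ | no constant factor |
| KEYS, $\beta=2$ | $(8-4\sqrt3)\,r$ | $2r+o(1)$ |
| KEYS, $\beta=\beta^*$ | $r$ | $\beta^*r+o(1)$ |

Our bounds on expected regret have no additive term and hold for every $n$.

**Organization.** Section 2 gives the definitions. Section 3 presents the reduction and its regret bounds, and Section 4 proves them optimal. Section 5 gives a variant with no failure probability and a variant with nearly linearly many classifier calls. Sections 6 and 7 discuss earlier work and what remains open.

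## 2 Formal Setup

Fix a test set $Q$ of $n\ge2$ distinct instances, identified with $1,\dots,n$. A *preference function* assigns to each pair $i\ne j$ a number $h(i,j)\in[0,1]$, with $h(i,j)+h(j,i)=1$.

An ordering $o$ is the preference function with $o(i,j)=1$ when $i$ precedes $j$. A binary classifier $c$ on ordered pairs defines the preference function $\frac12(c(i,j)+1-c(j,i))$. This equals $c$ if $c$ is a tournament. Whenever $c$ appears below in place of $h$, this preference function is meant.

Let $\deg_h(i)=\sum_{j\neq i}h(i,j)$. For $A\subseteq Q$ let

$$
M_h(A)=\sum_{i\in A,\ j\notin A}h(i,j)=\sum_{i\in A}\deg_h(i)-\binom{|A|}2. \tag{1}
$$

If the labeling $y\in\{0,1\}^n$ has class 1 equal to $A$, there are $\#(y)=|A|(n-|A|)$ mixed pairs. The *loss* is $\ell(h,y)=M_h(A)/\#(y)$. Ratios with denominator $\#(y)=0$ are read as zero. For a distribution $D$ on labelings, $\ell(h,D)=\mathbf E_{y\sim D}\,\ell(h,y)$.

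For an ordering, this is the AUC loss. For a classifier, it is the importance-weighted classification loss on the examples made by Algorithm 1 below.

**Regret.** The AUC regret and the classification regret are

$$
r_{\rm AUC}(o,D)=\ell(o,D)-\min_{o^*}\ell(o^*,D),\qquad r(c,D)=\ell(c,D)-\min_{c^*}\ell(c^*,D),
$$

with minima over orderings and classifiers on $Q$. As in the proof in [RR], regret is measured conditionally on $Q$. For a joint distribution of instances and labels, one averages over $Q$. The labels may depend on one another arbitrarily.

## 3 Ordering by Random Keys: Regret Transform

The function $\alpha(\beta)$ decreases for $\beta\ge2$, with $\alpha(2)=8-4\sqrt3$ and $\alpha(\beta^*)=1$. Throughout this section fix $\beta\in[2,\beta^*]$, and write

$$
\alpha=\alpha(\beta),\qquad g=\beta/2-1,\qquad L=\beta-1=1+2g .
$$

The number $\alpha$ is a root of $L\alpha^2-2\beta(3\beta-2)\alpha+4\beta^2=0$. Expanding the squares therefore gives, for every real $\theta$,

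$$
\alpha(1-\theta)-\Big(1-\frac{(\beta\theta+g)^2}{L}\Big)=\frac1L\Big(\beta\theta+g-\frac{\alpha L}{2\beta}\Big)^2. \tag{2}
$$

To describe the laws of the keys, let $q_s(\kappa)=\int_s^{s+\kappa}z\,dz=s\kappa+\kappa^2/2$. A *profile* on an interval $[s,t]$ consists of scores $p_1<\dots<p_N$ and masses $w_j>0$ of total $t-s$, such that

$$
\sum_{j\le l}w_jp_j\ \ge\ q_s(w_1+\dots+w_l)\quad\text{for all }l,\text{ with equality for }l=N. \tag{3}
$$

A *layout* of the profile is a list of nonnegative measures $\mu_1,\dots,\mu_N$, of masses $w_1,\dots,w_N$, whose sum is Lebesgue measure on $[s,t]$. For measurable functions $\varphi_j:[s,t]\to[0,1]$, consider the inequality

$$
\sum_j\int(\gamma p_j-z)\,\varphi_j(z)\,d\mu_j(z)\ \ge\ (\gamma-1)\,q_s(\kappa),\qquad \kappa=\sum_j\int\varphi_j\,d\mu_j. \tag{4}
$$

This is a continuous form of $M_o(A)\le\gamma M_c(A)$, with the $\varphi_j$ selecting $A$. The layout is *good* if both of the following hold.

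- **(E)** Inequality (4) holds with $\gamma=\alpha$ whenever each $\varphi_j$ is constant.
- **(W)** Inequality (4) holds with $\gamma=\beta$ for all choices of the $\varphi_j$.

Lemma 3.2 below constructs a good layout for every profile. The training step is that of [RR], with weights normalized to total one.

---

**Algorithm 1** AUC-TRAIN (labeled set, binary learner)

1. For each ordered pair $(i,j)$ with $y_i\ne y_j$, create an example with label $I(y_i<y_j)$ and weight $1/(2\#(y))$.
2. Return the classifier $c$ learned from these examples.

---

**Algorithm 2** KEYS (unlabeled set $Q$, classifier $c$, parameter $\beta$)

1. Give instance $i$ the score $p(i)=(\deg_c(i)+\frac12)/n$. Let $p_1<\dots<p_N$ be the distinct scores, and let $w_j$ be the fraction of instances with score $p_j$.
2. Let $\mu_1,\dots,\mu_N$ be the good layout on $[0,1]$ given by Lemma 3.2.
3. Independently for each $i$, draw a key $K_i$ from $\mu_j/w_j$, where $p_j=p(i)$.
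4. Sort $Q$ by decreasing key.

---

**Theorem 1.** *For every test set $Q$ and every pairwise classifier $c$, the output $o$ of* KEYS *has the following properties.*

**(a)** *For every $D$,*
$$\mathbf E\,r_{\rm AUC}(o,D)\le\alpha(\beta)\,r(c,D).$$
*For $\beta=\beta^*$ the factor is $1$ and equality holds.*

**(b)** *For $\delta\in(0,1)$, let $\varepsilon=7\sqrt{\ln(4n/\delta)/n}$. With probability at least $1-\delta$,*
$$r_{\rm AUC}(o,D)\le\beta\,r(c,D)+\varepsilon\qquad\text{for all $D$ simultaneously.}$$

*The algorithm uses $O(n^2)$ classifier calls and operations.*

In (b), $D$ may be chosen after seeing $o$. We count real arithmetic, square roots, floors and uniform random draws as single operations.

**Proof:** The argument applies to any preference function $c$. For $A\subseteq Q$ write $\kappa=|A|/n$. By (1),

$$
\frac{M_c(A)}{n^2}=\frac1n\sum_{i\in A}p(i)-\frac{\kappa^2}2. \tag{5}
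$$

The left side is nonnegative and vanishes for $A=Q$. So step 1 does produce a profile on $[0,1]$. The running time follows from Lemma 3.2.

By Lemma 3.1, it suffices to prove that

$$
\mathbf E\,M_o(A)\le\alpha M_c(A)\quad\text{for all }A, \tag{6}
$$

and that with probability at least $1-\delta$,

$$
M_o(A)\le\beta M_c(A)+\varepsilon|A|(n-|A|)\quad\text{for all }A. \tag{7}
$$

*The expectation.* Let $G_i$ be the distribution function of $K_i$. Each $G_i$ is continuous, and $\sum_iG_i(z)=nz$ on $[0,1]$. Ties have probability zero, and independence gives

$$
\mathbf E\deg_o(i)=\sum_{j\ne i}\mathbf E\,G_j(K_i)=n\,\mathbf EK_i-\mathbf E\,G_i(K_i)=n\,\mathbf EK_i-\tfrac12 .
$$

Hence $\mathbf EM_o(A)/n^2=\frac1n\sum_{i\in A}\mathbf EK_i-\kappa^2/2$. Apply (E), taking $\varphi_j$ to be the fraction of the instances of score $p_j$ that belong to $A$. By (5), the result is (6).

If $\alpha=1$, equality holds in (6), because $M_h(A)+M_h(Q\setminus A)=|A|(n-|A|)$ for every $h$.

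*The worst case.* Put $Y_i=(\beta p(i)-K_i)/L$, and let $F$ be the average of the distribution functions of the $Y_i$. It is continuous. If $Y$ has distribution function $F$, then $\mathbf EY=\frac12$. Applying (W) with $\varphi_j(z)=I((\beta p_j-z)/L\le t)$ gives $\mathbf E[Y\,I(Y\le t)]\ge F(t)^2/2$. So for $t\ge0$, with $f=1-F(1-t)$,

$$
\begin{aligned}
\mathbf E(t-Y)_+&\le tF(t)-\tfrac12F(t)^2\le\tfrac12t^2,\\
\mathbf E(t-(1-Y))_+&\le\tfrac12-\tfrac12(1-f)^2-(1-t)f=tf-\tfrac12f^2\le\tfrac12t^2 .
\end{aligned} \tag{8}
$$

Taking $t=0$ shows that every $Y_i$ lies in $[0,1]$ almost surely.

Let $\hat F$ and $\hat G$ be the empirical distribution functions of the $Y_i$ and the $K_i$. Put $\eta_0=\sqrt{\ln(4n/\delta)/(2n)}$ and $\eta=\eta_0+1/n\le2\eta_0$. For $1\le l<n$, apply Hoeffding's inequality to $\hat F$ at a point where $F=l/n$, and to $\hat G$ at $l/n$. Each deviation exceeds $\eta_0$ with probability at most $\delta/(2n)$. By monotonicity, with probability at least $1-\delta$,

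$$
|\hat F(z)-F(z)|\le\eta\quad\text{and}\quad|\hat G(z)-z|\le\eta\qquad\text{for all }z\in[0,1].
$$

Assume this event. Evaluating $\hat G$ at $K_i$ and just below it gives $|(\deg_o(i)+\frac12)/n-K_i|\le\eta$. Also, for every $A$, the first line of (8) gives

$$
\frac1n\sum_{i\in A}Y_i\ \ge\ \kappa^2-\frac1n\sum_{i\in Q}(\kappa-Y_i)_+\ =\ \kappa^2-\int_0^\kappa\hat F\ \ge\ \frac{\kappa^2}2-\eta\kappa .
$$

Combining these facts with (1) and (5),

$$
\frac{M_o(A)-\beta M_c(A)}{n^2}\ \le\ \eta\kappa-\frac Ln\sum_{i\in A}Y_i+\frac{L\kappa^2}2\ \le\ \beta\eta\kappa .
$$

Now reverse both $o$ and $c$, and replace $A$ by its complement. The left side is unchanged, while $p(i),K_i,Y_i$ become $1-p(i),1-K_i,1-Y_i$. Using the second line of (8), the same argument bounds the left side by $\beta\eta(1-\kappa)$. Finally, $\min(\kappa,1-\kappa)\le2\kappa(1-\kappa)$ and $2\beta\eta\le4\beta^*\eta_0\le\varepsilon$. This proves (7). ∎

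Three lemmas remain. The first is a form of the additivity of pairwise regrets in [RR].

**Lemma 3.1.** *For every $D$ there are sets $A_t\subseteq Q$, $t\ge0$, such that for all $o$ and $c$,*

$$
r_{\rm AUC}(o,D)=\int_0^\infty M_o(A_t)\,dt,\qquad r(c,D)=\int_0^\infty M_c(A_t)\,dt,\qquad\int_0^\infty|A_t|(n-|A_t|)\,dt\le1 .
$$

**Proof:** Let $l_{ij}=\mathbf E[y_i(1-y_j)/\#(y)]$ and $\rho_i=\mathbf E[y_i/\#(y)]$. Then $\ell(h,D)=\sum_{i\ne j}h(i,j)l_{ij}$ and $l_{ij}-l_{ji}=\rho_i-\rho_j$.

Sorting by increasing $\rho_i$ chooses the cheaper direction on every pair. It is therefore optimal among all preference functions, and the regret of $h$ is $\sum_{i\ne j}h(i,j)(\rho_i-\rho_j)_+$. With $A_t=\{i:\rho_i>t\}$, this equals $\int_0^\infty M_h(A_t)\,dt$. The last integral in the statement equals $\sum_{i\ne j}(\rho_i-\rho_j)_+\le\sum_{i\neq j}l_{ij}\le1$. ∎

**Lemma 3.2.** *Every profile has a good layout for which a sample from any $\mu_j/w_j$ can be drawn in $O(N)$ operations.*

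**Proof:** We use induction on $N$. Lemma 3.3 covers $N\le2$, so let $N\ge3$.

*Splitting.* Suppose (3) is an equality for some $l\in\{1,2\}$, and put $s'=s+w_1+\dots+w_l$. The first $l$ scores form a profile on $[s,s']$, and the others form a profile on $[s',t]$. Place good layouts of the two side by side.

If masses $\kappa$ and $\kappa'$ are selected from the two parts, then $s'\ge s+\kappa$. Hence $q_s(\kappa)+q_{s'}(\kappa')\ge q_s(\kappa+\kappa')$. Since $\gamma\ge1$, adding the two instances of (4) shows that the combined layout is good.

*Mixing.* Otherwise, vary the masses along the line

$$
w+\xi\,(p_3-p_2,\ p_1-p_3,\ p_2-p_1,\ 0,\dots,0),\qquad\xi\in\mathbb R .
$$

This changes neither side of (3) for $l\ge3$. For $l=1,2$ the slack in (3) is concave in $\xi$ and positive at $0$. So the values of $\xi$ for which (3) holds and all masses are nonnegative form a compact interval with $0$ in its interior. Its endpoints give mass vectors $w^\pm$ with $w=\lambda w^++(1-\lambda)w^-$ for some $\lambda\in(0,1)$.

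At each endpoint either a mass vanishes, and its score can be discarded, or the splitting case applies. Thus both endpoints have good layouts $\mu^\pm$, with the zero measure for discarded scores. Set $\mu=\lambda\mu^++(1-\lambda)\mu^-$. For fixed $\varphi_j$, the left side of (4) is linear in the layout and the right side is convex. So $\mu$ is good.

*Sampling.* At a split, follow the part containing $p_j$. At a mixture, follow $w^+$ with probability $\lambda w_j^+/w_j$, and otherwise follow $w^-$. Each step involves only the three lowest scores and equations of degree at most two. The number of scores drops at least once in every two steps. ∎

**Lemma 3.3.** *Every profile with at most two scores has a good layout that can be sampled in $O(1)$ operations.*

**Proof:** Conditions (3) and (4) are invariant under translating the interval and scores, and under scaling the interval, scores and masses together. So we work on $[0,1]$, where (4) reads

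$$
\sum_j\int z\varphi_j\,d\mu_j-\frac{\kappa^2}2\ \le\ \gamma\Big(\sum_j\kappa_jp_j-\frac{\kappa^2}2\Big),\qquad\kappa_j=\int\varphi_j\,d\mu_j. \tag{9}
$$

For one score, $p_1=\frac12$ and the bracket equals $\kappa(1-\kappa)/2$. The left side equals $\kappa(1-\kappa)/2$ for constant $\varphi_1$, and is at most $\kappa(1-\kappa)$ in general. So Lebesgue measure is good.

For two scores, let the masses be $m$ and $m'=1-m$. By (3) there is $\theta\in[0,\frac12)$ with

$$
p_1=m/2+\theta m',\qquad p_2=m'/2+(1-\theta)m .
$$

Write the selected masses as $\kappa_1=mu$ and $\kappa_2=m'(1-v)$, with $u,v\in[0,1]$. The bracket in (9) expands to $mm'\,C_\theta$, where

$$
C_\theta=\tfrac12T+\theta uv+(1-\theta)(1-u)(1-v),\qquad T=\frac m{m'}u(1-u)+\frac{m'}mv(1-v).
$$

For a layout, define $\sigma$ by letting the mean of $\mu_1/m$ be $m/2+\sigma m'$. The mean of $\mu_2/m'$ is then $m'/2+(1-\sigma)m$. For constant $\varphi_j$, the left side of (9) is $mm'\,C_\sigma$. Hence (E) holds if

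$$
0\le\theta-\sigma\le(\alpha-1)(1-\theta). \tag{10}
$$

Steps 1–3 treat $\theta\le\frac14$, and Step 4 treats the remaining values.

*Step 1: a polygon.* Put $\tau=\beta\theta$, $a=gm/m'$ and $b=gm'/m$. Thus $ab=g^2$ and $a+b\ge2g$. Define

$$
\Lambda_0=\{(u,v)\in[0,1]^2:\ v\le\tau+a(1-2u),\ \ u\le\tau+b(1-2v)\}.
$$

This convex set is closed under decreasing either coordinate within the square. We claim that

$$
\operatorname{area}(\Lambda_0)\ \ge\ \sigma_0:=\min\{\theta,\ (\tau+g)^2/L\}.
$$

By symmetry, assume $a\le b$ for this claim. If $\tau\ge\frac12$, then $(\frac12,\frac12)\in\Lambda_0$ and the area is at least $\frac14\ge\theta$. If $\tau<\frac12\le b$, then $(\frac12,\tau)\in\Lambda_0$ and the area is at least $\tau/2\ge\theta$.

In the remaining case $a,b,\tau<\frac12$. Then $\Lambda_0$ is the possibly degenerate quadrilateral with vertices $(0,0)$, $(\tau+b,0)$, $(u^*,v^*)$, $(0,\tau+a)$, where

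$$
u^*=\frac{\tau(1-2b)+b(1-2a)}{1-4g^2}\ge0,\qquad v^*=\frac{\tau(1-2a)+a(1-2b)}{1-4g^2}\ge0 .
$$

Its area is

$$
\frac{(\tau+b)v^*+(\tau+a)u^*}2=\frac{(\tau+g)^2}L+\frac{(a+b-2g)(\tau-\tau^2-g^2)}{1-4g^2}.
$$

This proves the claim if $\tau\ge\tau^2+g^2$. Otherwise, the triangle obtained by omitting $(u^*,v^*)$ already has area

$$
\tfrac12(\tau+a)(\tau+b)\ge\tfrac12(\tau^2+g^2)>\tau/2\ge\theta .
$$

Shrink $\Lambda_0$ toward the origin to obtain $\Lambda\subseteq\Lambda_0$ of area exactly $\sigma_0$. Let $H(u)$ and $R(v)$ be the lengths of its vertical and horizontal sections. Put $\Phi(u)=\int_0^uH$ and $\Psi(v)=\int_0^vR$. Both are at most $\sigma_0$, and

$$
\Phi(u)\le\tau u+au(1-u),\qquad\Psi(v)\le\tau v+bv(1-v). \tag{11}
$$

Indeed, if $\tau+a(1-2u)\ge0$, the first bound follows by integrating the first constraint of $\Lambda_0$. If not, its right side is decreasing on $[u,1]$, and so is at least $\tau\ge\sigma_0$. The second bound is symmetric.

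*Step 2: the layout.* Extend the upper right boundary of $\Lambda$ along the axes to a monotone polygonal path from $(1,0)$ to $(0,1)$. Along this path $z=m(1-u)+m'v$ increases from 0 to 1. Parametrize the path by $z$, and set

$$
d\mu_1=-m\,u'(z)\,dz,\qquad d\mu_2=m'\,v'(z)\,dz .
$$

These measures are nonnegative, have masses $m$ and $m'$, and add up to $dz$. A sample from $\mu_1/m$ is $m(1-U)+m'H(U)$ with $U$ uniform on $[0,1]$. A sample from $\mu_2/m'$ is $m'U+m(1-R(U))$.

In particular $\sigma=\sigma_0$. If $\sigma=\theta$, then (10) is immediate. If $\sigma=(\tau+g)^2/L<\theta$, then (10) follows from (2). This proves (E).

*Step 3: property (W).* For given $u$ and $v$, the left side of (9) is largest when each $\varphi_j$ selects the uppermost part of $\mu_j$. By the sampling formulas, these two parts have first moments

$$
m^2\Big(u-\frac{u^2}2\Big)+mm'\Phi(u)\qquad\text{and}\qquad m'^2\,\frac{1-v^2}2+mm'\big(1-v-\sigma+\Psi(v)\big).
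$$

Their sum minus $\kappa^2/2$ is

$$
mm'\,[\,T+\Phi(u)+\Psi(v)-\sigma+(1-u)(1-v)\,].
$$

So (W) amounts to

$$
\Phi(u)+\Psi(v)-\sigma\ \le\ au(1-u)+bv(1-v)+B, \tag{12}
$$

where $B=\tau uv+(L-\tau)(1-u)(1-v)$.

Let $u_0=1-\tau/L$. Since $\tau\le\beta/4\le L/2$, we have $u_0\ge\frac12$. Expansion gives

$$
B=\tau u+L(1-v)(u_0-u)=\tau u_0+L(u-u_0)(v-u_0).
$$

If $u\le u_0$, then $B\ge\tau u$, and (12) follows from (11) and $\Psi\le\sigma$. The case $v\le u_0$ is symmetric. If $u,v>u_0$, then $B\ge\tau/2\ge\theta\ge\sigma$, while the left side of (12) is at most $\sigma$. This proves (W).

*Step 4: the case $\frac14<\theta<\frac12$.* Let $J=\lfloor1/(1-2\theta)\rfloor$, and define $\tilde\theta$ by $\frac12-\tilde\theta=J(\frac12-\theta)$. Then $\tilde\theta\in[0,\frac14]$. Take the layout just constructed for $m,m',\tilde\theta$, with parameter $\tilde\sigma$. Put a copy of it, scaled by $1/J$, on each interval $[i/J,(i+1)/J]$, $0\le i<J$. To sample, choose a copy uniformly and sample within it.

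The resulting layout has $\frac12-\sigma=(\frac12-\tilde\sigma)/J$, so $\theta-\sigma=(\tilde\theta-\tilde\sigma)/J$. Since $(1-\tilde\theta)/J=\frac1{2J}+\frac12-\theta\le1-\theta$, condition (10) is inherited.

Copy $i$ satisfies (W) for the scores $p_j+(i-\frac{J-1}2)/J$. If mass $f_i/J$ is selected from copy $i$, the left side of (4) with $\gamma=\beta$ is therefore at least

$$
\sum_i\Big[L\,q_{i/J}\Big(\frac{f_i}J\Big)-\frac{\beta f_i}{J^2}\Big(i-\frac{J-1}2\Big)\Big]
=\frac1{J^2}\sum_i\Big[\frac L2f_i^2+\Big(\frac{\beta(J-1)}2-i\Big)f_i\Big].
$$

Subtracting $L\kappa^2/2$, where $\kappa=\sum_if_i/J$, leaves

$$
\frac1{J^2}\sum_{i<i'}\Big[\frac\beta2f_i(1-f_{i'})+g\,f_{i'}(1-f_i)\Big].
$$

This is nonnegative because each $f_i$ lies in $[0,1]$. So (W) holds. ∎

## 4 The Optimality of the Trade-off

Call a pair $(\alpha,\beta)$ *achievable* if there are a randomized algorithm and a sequence $\varepsilon_n\to0$ with the following property. Given any $Q$ of size $n$ and any $c$, the algorithm outputs an ordering $o$ such that:

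1. for every $D$, $\mathbf E\,r_{\rm AUC}(o,D)\le\alpha\,r(c,D)+\varepsilon_n$;
2. with probability at least $1-\varepsilon_n$, $r_{\rm AUC}(o,D)\le\beta\,r(c,D)+\varepsilon_n$ for all $D$.

There is no limit on running time or classifier calls.

**Theorem 2.** *The pair $(\alpha,\beta)$ is achievable if and only if $\beta\ge2$ and $\alpha\ge\max\{1,\alpha(\beta)\}$.*

**Proof:** Sufficiency follows from Theorem 1 with parameter $\min(\beta,\beta^*)$ and $\delta=1/n$. For necessity we use only deterministic labelings, for which regret equals loss.

A regular tournament has loss $\frac12$ on every nonconstant labeling, by (1). Any ordering has loss 1 when its first instance alone is labeled 1, so $\beta\ge2$. Its losses on a fixed nonconstant labeling and on the complementary labeling add up to 1, so $\alpha\ge1$.

It remains to show $\alpha\ge\alpha(\beta)$ for $2\le\beta\le\beta^*$. Define $g$ and $L$ as before. Let $n=2m$ with $m$ odd, and split $Q$ into halves $Q_-$ and $Q_+$. Let $c$ be a regular tournament inside each half. Between the halves, let the wins of $Q_-$ form a $d$-regular bipartite graph, and put $\theta=d/m$.

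Suppose an ordering $o$ satisfies the inequality in condition 2 for all $D$. Let $A$ be the members of $Q_-$ in its first $m$ positions, and $A'$ the members of $Q_+$ in its last $m$ positions. These sets have the same size $k$. By regularity,

$$
M_c(A)=M_c(Q\setminus A')=k(m-k)/2+kd .
$$

The last $m$ positions have total degree $\binom m2$ and are occupied by $(Q_-\setminus A)\cup A'$. So (1) gives

$$
\begin{aligned}
M_o(Q_-)&=M_o(A)-M_o(A')\\
&=M_o(A)+M_o(Q\setminus A')-k(2m-k)\\
&\le\beta k(m-k)+2\beta kd-k(2m-k)+2\varepsilon_nm^2\\
&=2km(\beta\theta+g)-Lk^2+2\varepsilon_nm^2\\
&\le m^2\Big(\frac{(\beta\theta+g)^2}L+2\varepsilon_n\Big).
\end{aligned}
$$

Now fix the labeling whose class 1 is $Q_+$. The classifier has loss $1-\theta$, and $o$ has loss $1-M_o(Q_-)/m^2$. Conditions 1 and 2 together imply

$$
(1-\varepsilon_n)\Big(1-\frac{(\beta\theta+g)^2}L-2\varepsilon_n\Big)\le\alpha(1-\theta)+\varepsilon_n .
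$$

Define $\theta_0$ by $\beta\theta_0+g=\alpha(\beta)L/(2\beta)$. The right side lies in $[\frac14,1)$ and $0\le g<\frac14$, so $\theta_0\in(0,\frac12)$. Let $m\to\infty$ with $d/m\to\theta_0$. By (2), the limit of the last display is $\alpha(\beta)(1-\theta_0)\le\alpha(1-\theta_0)$. ∎

**The additive term.** Theorem 1 would be false with $\varepsilon=0$. Take the tournament above with $m=5$ and $d=1$, whose degrees are 3 and 6. Suppose $M_o(A)\le\beta^*M_c(A)$ for all $A$.

Since $3\beta^*<7$, singletons and their complements force $\deg_o\le6$ on $Q_-$ and $\deg_o\ge3$ on $Q_+$. The degrees of $Q_-$ in $o$ then total at most $0+1+2+5+6=14$. Hence $M_o(Q_+)\ge21$, whereas $M_c(Q_+)=20$. An algorithm with expected factor 1 can output such an ordering with probability at most $20/21$.

## 5 Two Variants

**A guarantee on every run.** The algorithm can test its own output without seeing any labels.

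**Corollary 3.** *With $\beta,\delta,\varepsilon$ as in Theorem 1, there is a reduction whose output always satisfies $r_{\rm AUC}(o,D)\le\beta\,r(c,D)+\varepsilon$ for all $D$. Its expected regret is at most $\frac{\alpha(\beta)}{1-\delta}\,r(c,D)$, and it takes $O(n^2/(1-\delta))$ operations in expectation.*

**Proof:** By (1), among sets of size $k$, the difference $M_o(A)-\beta M_c(A)$ is maximized by the $k$ instances with the largest values of $\deg_o(i)-\beta\deg_c(i)$. So (7) can be tested by sorting. Repeat KEYS until the test succeeds. Regret is nonnegative, so conditioning on success multiplies its expectation by at most $1/(1-\delta)$. ∎

For $\beta=2$ and $\delta=1/n$, every run has regret at most $2r+O(\sqrt{\log n/n})$. The expected regret is at most $\frac n{n-1}(8-4\sqrt3)\,r$.

**Fewer calls.** We use the following result of [AM08]. On any tournament $h$, QuickSort with uniformly random pivots makes $O(n\log n)$ calls in expectation, and its output $o$ satisfies $\mathbf EM_o(A)=M_h(A)$ for every $A$. This extends to any classifier by deciding pairs of preference $\frac12$ with fair coins.

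**Corollary 4.** *For $\zeta\in(0,1)$, there is a reduction making $O(\zeta^{-2}n\log n\,\log(n/\delta))$ classifier calls in expectation that satisfies Theorem 1(a) unchanged. It satisfies Theorem 1(b) with additive term $\varepsilon+\zeta$ and probability at least $1-2\delta$.*

**Proof:** Let $\bar h$ be the average of the orderings from $\lceil13\zeta^{-2}\ln(2n/\delta)\rceil$ independent runs of QuickSort. Run KEYS on the preference function $\bar h$, which needs no further calls. Since $\mathbf EM_{\bar h}(A)=M_c(A)$, inequality (6) is preserved.

Taking $A$ to be a singleton shows $\mathbf E\deg_{\bar h}(i)=\deg_c(i)$. By Hoeffding's inequality, with probability at least $1-\delta$ all degrees of $\bar h$ are within $\zeta n/5$ of those of $c$. Applying (1) to the smaller of $A$ and its complement then gives

$$
|M_{\bar h}(A)-M_c(A)|\le\tfrac25\,\zeta\,|A|(n-|A|).
$$

As $\beta<\frac52$, inequality (7) for $\bar h$ implies (7) for $c$ with $\varepsilon+\zeta$. Lemma 3.1 completes the proof. ∎

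## 6 Comparison with Previous Work

The training reduction, the factor 2, and the additivity behind Lemma 3.1 are from [RR, BBB+08]. The expected factor 1 and the deterministic lower bound of 2 are due to Ailon and Mohri [AM08]. Each constant is thus already optimal when considered alone. The contribution here is to control both with one algorithm and to determine their exact trade-off. Theorem 1(b) differs from a concentration bound for fixed labels, since it covers all labelings together, and for that requirement no factor below 2 is possible.

Asking for guarantees both before and after the random choice is familiar in fair division, under the name "best of both worlds" [AFSV24]. Identity (1) is the Mann–Whitney rank-sum identity, and (3) is a continuous form of Landau's conditions on tournament scores [L53]. Aggregating several QuickSort runs was studied in a noisy comparison model by Maystre and Grossglauser [MG17].

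The reduction to two scores in Lemma 3.2 adapts the "bi-pooling" description of extreme mean-preserving contractions. That description is due to Kleiner, Moldovanu and Strack [KMS21] and to Arieli, Babichenko, Smorodinsky and Yamashita [ABSY23].

The impossible corner $(\alpha,\beta)=(1,2)$ is closely related to writing a score vector as the average of two permutations. Mao, Wang and Wang [MWW19] study the continuous version, sums of two uniform variables, including the case of two-point laws. Davis and Schroeder [DS26] give two-valued score sequences of double round-robin tournaments that are not sums of two permutations. Our lower bound uses examples of the same type. Those works ask whether an exact representation exists, whereas Lemma 3.3 and Theorem 2 determine the least cost in regret when it does not.

## 7 Discussion

Worst-case robustness costs little, but the cost is not zero. Keeping the uniform factor 2 raises the best expected factor by about 7%. Keeping the expected factor 1 raises the best uniform factor by about 14%. Two equal groups of equally strong instances already force these costs, and Theorem 1 shows that no tournament forces more as $n$ grows.

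Our optimality claims concern the multiplicative constants. We do not claim that the rate $\sqrt{\log n/n}$ is best possible. The ten-instance example in Section 4 shows that the trade-off changes if additive terms are forbidden altogether, and we have not determined that trade-off.

## References

[ABSY23] I. Arieli, Y. Babichenko, R. Smorodinsky, and T. Yamashita. Optimal persuasion via bi-pooling, *Theoretical Economics*, 18(1), 2023.

[AFSV24] H. Aziz, R. Freeman, N. Shah, and R. Vaish. Best of both worlds: ex ante and ex post fairness in resource allocation, *Operations Research*, 72(4), 2024.

[AM08] N. Ailon and M. Mohri. An efficient reduction of ranking to classification, *Conference on Learning Theory* (COLT), 2008; arXiv:0710.2889. Journal version: Preference-based learning to rank, *Machine Learning*, 80: 189–211, 2010.

[BBB+08] M.-F. Balcan, N. Bansal, A. Beygelzimer, D. Coppersmith, J. Langford, and G. Sorkin. Robust reductions from ranking to classification, *Machine Learning*, 72: 139–153, 2008.

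[DS26] M. Davis and M. W. Schroeder. Relating tournaments and permutations with xrays, arXiv:2606.21532, 2026.

[KMS21] A. Kleiner, B. Moldovanu, and P. Strack. Extreme points and majorization: economic applications, *Econometrica*, 89(4), 2021.

[L53] H. G. Landau. On dominance relations and the structure of animal societies III: the condition for a score structure, *Bulletin of Mathematical Biophysics*, 15: 143–148, 1953.

[MG17] L. Maystre and M. Grossglauser. Just sort it! A simple and effective approach to active preference learning, *International Conference on Machine Learning* (ICML), 2017.

[MWW19] T. Mao, B. Wang, and R. Wang. Sums of standard uniform random variables, *Journal of Applied Probability*, 56(3), 2019.

[RR] Anonymous. Robust reductions from ranking to classification, manuscript.
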